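# Dictatorship Is Optimal in the Plane: Deterministic Constrained Facility Location with Max-Variant Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic strategyproof mechanisms that place $q$ facilities at candidate locations when every agent pays her distance to the farthest facility. Constant distortion is known to be achievable on the line. We prove that in the Euclidean plane, for every $q$, no such mechanism has better worst-case distortion than a dictatorship. With $k\ge2$ groups of $s\ge 2$ agents, the optimal distortion for the Average-of-Average, Max-of-Max, Max-of-Average and Average-of-Max costs is exactly $2ks-1$, $3$, $2s+1$ and $2k+1$, for both distributed and centralized mechanisms.

The single-facility argument does not extend to this setting. If there are $m\le q+1$ sites, each able to host all facilities, then distortion $2m-1$ for the average cost is achievable centrally in every metric space. Our method instead yields a Gibbard–Satterthwaite-type theorem for voters who judge a set of at most $q$ winners by its worst member, valid with at least $(q+1)(2q+1)$ alternatives. Finally, in every geodesic space that is not a tree, deterministic strategyproof distributed mechanisms have unbounded distortion for the two objectives that average over groups.

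**Keywords:** Facility location; Strategyproof; Max-variant cost; Distributed; Distortion

## 1. Introduction

In strategic facility location, a planner chooses where to build from the positions that agents report. Following Procaccia and Tennenholtz [18], one seeks mechanisms under which lying never helps and whose outcome is close to optimal. Often only certain candidate locations are available. If the facilities provide different services and everybody needs all of them, a natural individual cost is the distance to the farthest one, called the *max-variant cost*.

On the line, this model admits good mechanisms. Gruszecki and Anshelevich [13] obtain ratio $3$ for any number of facilities. Xu, Liu, Fang and Voudouris [23] obtain constant distortion for two facilities even when the decision is *distributed*, meaning that groups of agents choose representatives and the facilities are chosen among these. They ask what happens with more facilities and in other metric spaces.

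For one facility, the Gibbard–Satterthwaite theorem [11, 20] rules out a constant ratio as soon as agents can rank three sites in every order. This says nothing about a fixed number $q\ge 2$ of facilities. An agent is indifferent to all facilities but her farthest, so a mechanism can use one facility to remove her incentive to manipulate another. Indeed, with three sites of capacity two, the best ratio for $n$ agents falls from $2n-1$ with one facility to at most $5$ with two. We determine whether this effect can give good mechanisms on arbitrary candidate sets.

### 1.1 Our Results

All mechanisms in this paper are deterministic. Our main result gives the exact distortion in the plane for every number of facilities and all four objectives of [23].

**Table 1.** Optimal distortion of strategyproof mechanisms. The last column is for $k\ge2$ groups of $s\ge2$ agents.

| Social objective | Line, $q=2$, distributed [23] | Plane, every $q$ (Theorems 1 and 3) |
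|---|---|---|
| Average-of-Average | $[3,\,7]$ | $2ks-1$ |
| Max-of-Max | $3$ | $3$ |
| Max-of-Average | $[\frac{3+\sqrt{17}}2,\,2+\sqrt5]$ | $2s+1$ |
| Average-of-Max | $[3,\,2+\sqrt5]$ | $2k+1$ |

A distributed dictatorship attains the values in the last column, and the lower bounds hold even for centralized mechanisms. Up to a factor $1-\varepsilon$, they hold on one finite candidate set that depends only on $q$ and $\varepsilon$.

We prove three further results.

- **Pessimistic voters.** Consider a unanimous voting rule that selects at most $q$ out of at least $(q+1)(2q+1)$ alternatives, and under which no voter can improve her worst winner by lying. Then a single voter can force a winner from some set of $2q+1$ alternatives (Theorem 4).
- **Few sites.** With $2\le m\le q+1$ sites of capacity $q$, the best centralized guarantee for the average cost, over all metrics and all $n$, is exactly $2m-1$ (Theorem 6). For mechanisms that use only the agents' nearest sites, $q+2$ sites can already force distortion $\Omega(n/q)$ (Theorem 5).
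- **Other spaces.** In every geodesic space that is not a tree, distributed mechanisms for up to $k$ groups have Average-of-Average and Average-of-Max distortion at least $k/q-1$ (Theorem 7).

### 1.2 Related work

**Constrained facility location.** Feldman, Fiat and Golomb [6] study one facility with candidate locations. The max-variant cost on the line is studied in [13, 16, 24]. The authors of [13] restrict private positions to the line because of single-facility lower bounds, such as that of Schummer and Vohra [21] for cycles. The result closest to ours is by Kanellopoulos and Voudouris [14], who prove a tight ratio of $2n-1$ for two facilities in general metric spaces. Their agents pay the sum of the distances to the facilities they approve, and their lower bound applies the Gibbard–Satterthwaite theorem. Without candidate constraints, placing all facilities at the coordinate-wise median gives ratio at most $\sqrt2$ in the plane (see [12]).

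**Distributed facility location.** Single-facility mechanisms on the line are analyzed in [7, 8], and several facilities at agents' positions in [3]. Anshelevich, Filos-Ratsikas and Voudouris [1] obtain constant distortion for one winner in general metrics, without strategyproofness.

**Set-valued voting rules.** The Duggan–Schwartz theorem [5] assumes that neither optimists nor pessimists can manipulate (see [22]). Benoît [2] proves an impossibility for nearly unanimous rules, using preferences that distinguish between sets with the same worst member. Neither hypothesis is available under the max-variant cost. Our proofs borrow the zigzag paths of McKelvey's theorem on spatial voting [17] and the moving knife of Dubins and Spanier [4]. The planar construction uses Gabriel discs [9] and the concentric-circle subdivision familiar from mesh generation [19]. Our positive mechanism is a quota version of the rule that selects every voter's favorite [10].

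## 2. Preliminaries

Let $(X,\delta)$ be a metric space. There are $n$ agents with private positions $x_1,\dots,x_n\in X$, divided into $k$ known groups. A finite multiset $A$ of at least $q$ *candidates* is given, and its distinct positions are the *sites*. A *solution* $W$ consists of $q$ elements of $A$, with each copy used at most once. The cost of an agent at $x$ is
$$c(x,W)=\max_{w\in W}\delta(x,w).$$

**Mechanisms.** A *centralized* mechanism is any map from reports to solutions, and may depend on $A$ and on the groups. A *distributed* mechanism has the following form, as in [23].

- Step 1. A fixed local rule maps the reports of each group to a set of $q$ candidates, its *representatives*.
- Step 2. A second rule sees only the representatives of the groups and selects a solution from their union.

**Social objectives.** Take the average or the maximum of the costs within each group, and then the average or the maximum of the $k$ results. With the outer operation named first, this gives $AoA$, $MoM$, $MoA$ and $AoM$. For groups of equal size, $AoA$ is the *average cost* of all agents.

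**Strategyproofness and distortion.** A mechanism is *strategyproof* if no agent can lower her cost by changing her report, whatever the others report. Its *distortion* on a class of instances is the least $D$ such that its objective value is at most $D$ times the optimum throughout the class.

**Dictator Mechanism.** Represent each group by the $q$ candidates nearest to its first agent, with a fixed order for ties. Output the representatives of the first group.

**Theorem 1.** *In every metric space, the Dictator Mechanism is strategyproof. With $k$ groups of size $s$, its distortion for $AoA$, $MoM$, $MoA$ and $AoM$ is at most $2ks-1$, $3$, $2s+1$ and $2k+1$, respectively.*

*Proof.* The dictator, say agent $1$, receives her best solution $W$, and nobody else affects it. For every solution $O$ and agent $i$,
$$c(x_i,W)\le\delta(x_i,x_1)+c(x_1,O)\le c(x_i,O)+2c(x_1,O).$$
Thus each objective increases by at most $2c(x_1,O)$. Since agent $1$ loses nothing, $AoA$ increases by at most $\frac{2(n-1)}n c(x_1,O)$. Finally, $c(x_1,O)$ is at most each of $n\,AoA(O)$, $MoM(O)$, $s\,MoA(O)$ and $k\,AoM(O)$. ∎

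**Notation.** In all lower bounds, $A$ contains exactly $q$ copies of each site in a set $V$. Given a strategyproof mechanism, let $f(\mathbf x)\subseteq V$ be the set of sites it uses, so that $1\le |f(\mathbf x)|\le q$. Finite distortion implies that $f$ is *unanimous*: if everybody is at a site $v$, the outcome is $\{v\}$.

A nonempty set $S\subseteq V$ is a *top set* of a point $y$ if every site in $S$ is strictly closer to $y$ than every site outside $S$. We use strategyproofness through the standard argument of moving agents one at a time (compare [15]).

**Lemma 1.** *Suppose that $f(\mathbf x)\subseteq S$ and that some agents move to points of which $S$ is a top set. Then the outcome remains inside $S$.*

*Proof.* Move the agents one at a time. If a move introduced a site outside $S$, the mover would gain by reporting her previous position. ∎

## 3. Control by a single agent

This section gives a condition on the sites under which some agent can force a facility into a specified region. Throughout, $f$ is unanimous and strategyproof.

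Two distinct sites $v,w$ are *neighbors* if some point has top sets $\{v\}$ and $\{v,w\}$, and some point has top sets $\{w\}$ and $\{v,w\}$. Given points $p_1,\dots,p_r$, write
$$w\to_i v\quad\text{if $v,w$ are neighbors and }\ \delta(p_i,v)<\delta(p_i,w).$$

Partition the agents into blocks $T_1,\dots,T_r$. The blocks may be empty and need not be related to the groups. For $Q\subseteq[r]$ and a site $v$, let $\mathbf x(Q,v)$ place $T_i$ at $p_i$ for each $i\in Q$, and all other agents at $v$. We call these other agents the *outsiders*. Say that $Q$ *yields to* $v$ if $f(\mathbf x(Q,v))=\{v\}$. By unanimity, the empty set yields to every site.

**Lemma 2.** *Let $i\in Q$, and suppose that $Q\setminus\{i\}$ yields to $v$. If $Q$ yields to $w$ and $w\to_i v$, then $Q$ yields to $v$.*

*Proof.* Choose a point $y$ with top sets $\{v\}$ and $\{v,w\}$. Obtain $\mathbf x'$ from $\mathbf x(Q,w)$ by moving the outsiders to $y$. Lemma 1 gives $f(\mathbf x')\subseteq\{v,w\}$.

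We can also reach $\mathbf x'$ from $\mathbf x(Q\setminus\{i\},v)$. First move the outsiders of $Q$ to $y$, which preserves the outcome $\{v\}$. Then move $T_i$ to $p_i$. The sites at least as close to $p_i$ as $v$ form a top set of $p_i$ that excludes $w$. Hence $w\notin f(\mathbf x')$, and $f(\mathbf x')=\{v\}$. Moving the outsiders to $v$ preserves this outcome. ∎

A *ratchet of order $r$* consists of a set $B$ of at least two sites and points $p_1,\dots,p_r$ with the following properties.

- **(R1)** Each $p_i$ has a unique nearest site, and this site belongs to $B$.
- **(R2)** For all $i\ne j$, any site of $B$ can be reached from any other by steps $\to_i$ and $\to_j$ inside $B$.

**Lemma 3.** *For every ratchet of order $r$ and every partition into $r$ blocks, some $\{i\}$ fails to yield to some $v\in B$.*

*Proof.* Suppose otherwise. We show by induction on $|Q|$ that every $Q$ yields to every site of $B$.

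Let $i,j\in Q$ be distinct, and let $v$ be the site nearest to $p_i$. Since $Q\setminus\{i\}$ yields to $v$, so does $Q$, by Lemma 1. By the induction hypothesis and Lemma 2, the set of sites of $B$ to which $Q$ yields is closed under steps $\to_i$ and $\to_j$ inside $B$. By (R2), this set is all of $B$.

For $Q=[r]$ there are no outsiders, so $\mathbf x(Q,v)$ does not depend on $v$. Its outcome cannot equal $\{v\}$ for two different sites $v$. ∎

A *gadget* is a ratchet together with a *region* $C$, where $B\subseteq C\subseteq V$, and a *hub* $o\in V\setminus C$, such that:

- **(G1)** $C\cup\{o\}$ is a top set of every $p_i$.
- **(G2)** Some point has both $\{o\}$ and $V\setminus C$ as top sets.
- **(G3)** For each $i$, every site of $B$ can be reached from $o$ by steps $\to_i$.

A set $T$ of agents *controls* the gadget if, for some $i$, placing $T$ at $p_i$ makes the outcome meet $C$ whatever the other agents report. The empty set controls no gadget, by unanimity at the hub.

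**Lemma 4.** *For every gadget of order $r$ and every partition into $r$ blocks, some block controls the gadget.*

*Proof.* Suppose that no block does. Fix $i$, and let $y$ be the point from (G2). Let $\mathbf x'$ place $T_i$ at $p_i$ and everybody else at $y$.

With $T_i$ at $p_i$, some reports of the others give an outcome inside $V\setminus C$. Lemma 1 therefore gives $f(\mathbf x')\subseteq V\setminus C$. We can also reach $\mathbf x'$ from the unanimous profile at $o$, by moving the others to $y$ and then $T_i$ to $p_i$. By (G1), this gives $f(\mathbf x')\subseteq C\cup\{o\}$.

Thus $f(\mathbf x')=\{o\}$, and moving the others to $o$ shows that $\{i\}$ yields to $o$. By Lemma 2 and (G3), $\{i\}$ yields to all of $B$. This holds for every $i$, contradicting Lemma 3. ∎

So far we have not used the bound on the number of facilities. It now lets us pass from a controlling block to a controlling agent.

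**Theorem 2.** *Suppose that $V$ has $q+1$ gadgets of order $2q+1$ with pairwise disjoint regions. For every $n$ and every unanimous strategyproof mechanism for $q$ facilities, some single agent controls one of these gadgets.*

*Proof.* List the agents in any order. Repeatedly cut off the shortest initial segment of the remaining list that controls an unmarked gadget, and mark one such gadget. Stop when no such segment exists.

There are at most $q$ cuts. Otherwise, $q+1$ disjoint sets of agents could simultaneously force facilities into $q+1$ disjoint regions. Hence some gadget $\mathcal G$ is never marked.

Split each removed segment into its last agent and the rest. Together with the uncut remainder, this gives at most $2q+1$ blocks, which we pad with empty blocks. By Lemma 4, one block controls $\mathcal G$. It is not the remainder, because the process stopped. It is not a segment with its last agent removed, because each segment was shortest and $\mathcal G$ was unmarked at the time. It is therefore a single agent. ∎

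## 4. The Euclidean plane

We now build gadgets in the plane and obtain lower bounds that match Theorem 1.

**Theorem 3.** *For every $q\ge1$ and $\varepsilon>0$, there is a finite candidate multiset in the Euclidean plane with the following property. For all $k,s\ge1$, every strategyproof mechanism for $k$ groups of size $s$, centralized or distributed, has distortion at least $1-\varepsilon$ times*

1. *$2ks-1$ for $AoA$;*
2. *$3$ for $MoM$, if $ks\ge2$;*
3. *$2s+1$ for $MoA$, if $k\ge2$;*
4. *$2k+1$ for $AoM$, if $s\ge2$.*

We use a simple test for neighbors. If a closed disc has sites $v,w$ on its boundary and contains no other site, then $v,w$ are neighbors. The two required points are obtained by shifting its center slightly in the directions $\pm(v-w)$.

The first lemma makes it possible to travel along every chord of a polygon, despite the crossings.

**Lemma 5.** *Let $P$ be the vertex set of a convex polygon, and call the segments joining its vertices chords. There is a finite set $B_0\supseteq P$ on the union of the chords with the following property. If $v,w\in B_0$ are consecutive along a chord, then the closed disc with diameter $vw$ contains no other point of $B_0$.*

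*Proof.* Call the vertices and crossing points *junctions*. They divide the chords into *pieces*. Choose $\rho>0$ so that the closed discs of radius $\rho$ around the junctions are disjoint, and each meets only pieces incident to its center.

Let $h=\rho/K$ for a large integer $K$. Put all junctions in $B_0$. On each piece, add the points at distances $h,2h,\dots,Kh$ from each end, and subdivide the remaining middle part into gaps of length at most $h$.

Suppose that $v,w$ are at distances $jh$ and $(j+1)h\le\rho$ from a junction. Every other point of their disc has distance strictly between these two values from the junction. No point of $B_0$ has such a distance.

Otherwise $v,w$ lie in the middle part of a piece. This part has positive distance from all other pieces, independently of $K$, so for large $K$ the disc misses them. Within its own piece, the disc contains only the segment $vw$. ∎

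The second lemma shows that two linear preferences, however similar, allow travel between any two vertices of a suitable polygon.

**Lemma 6.** *Let $u_1,\dots,u_r$ be distinct unit vectors, and put $\varphi_i(z)=\langle z,u_i\rangle$. There is a regular polygon with vertex set $P$ such that each $\varphi_i$ is injective on $P$ and the following holds. For $i\ne j$, any vertex can be reached from any other by jumps between vertices, each of which strictly decreases $\varphi_i$ or $\varphi_j$.*

*Proof.* Take $M$ equally spaced points on the unit circle, where $2\pi/M$ is smaller than the angle between any two of the $u_i$. Rotate them so that every $\varphi_i$ is injective on them.

The set $R$ of vertices reachable from a given vertex is a nonempty sublevel set in $P$ of both $\varphi_i$ and $\varphi_j$. Suppose that $R\ne P$. Then $R$ is an arc of consecutive vertices whose angular midpoint is within $\pi/M$ of both $-u_i$ and $-u_j$. This contradicts the choice of $M$. ∎

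*Proof of Theorem 3.* Let $r=2q+1$, and let $\eta>0$ be sufficiently small in terms of $q$ and $\varepsilon$.

**(Construction.)** Choose distinct angles $\theta_1,\dots,\theta_r\in(0,\eta)$, and set
$$u_i=(\cos\theta_i,\sin\theta_i),\qquad o=(0,0),\qquad e=(1,0),$$
$$g=(1+\eta^2,\eta),\qquad p_i=e-(\tfrac12-\eta)u_i.$$
Take $P$ from Lemma 6 and $B_0$ from Lemma 5. For a sufficiently small $\lambda>0$, chosen last, let
$$B=e+\lambda B_0,\qquad C=B\cup\{g\}.$$
All of $C$ is within $2\eta$ of $e$, and every $p_i$ is within $2\eta$ of $e/2$.

The sites are $o$ and the $q+1$ rotations of $C$ about $o$ by multiples of $2\pi/(q+1)$. We verify that $C$ is the region of a gadget with hub $o$. By symmetry, so are its rotations.

**(Properties R1 and R2.)** For $b\in B_0$,
$$\delta(p_i,e+\lambda b)=\tfrac12-\eta+\lambda\varphi_i(b)+O(\lambda^2).\tag{1}$$
Since $\langle g-e,u_i\rangle>0$ and $\delta(g,e)<2\eta$, we also have
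$$\delta(p_i,e)<\delta(p_i,g)<\tfrac12+\eta\le\delta(p_i,o).\tag{2}$$
The other rotations of $e$ are at distance greater than $\frac12$ from $e/2$, by a margin that depends only on $q$. Thus $B$ is a top set of $p_i$. By (1), the unique site nearest to $p_i$ corresponds to the vertex that minimizes $\varphi_i$. This proves (R1).

After scaling, the discs of Lemma 5 contain no site outside $B$, so consecutive sites on a chord are neighbors. By (1), each chord can be traversed by steps $\to_i$ in the direction in which $\varphi_i$ decreases. Lemma 6 then connects any two vertices by steps $\to_i$ and $\to_j$. Every other site of $B$ lies on a chord, so it can be reached from a vertex and can reach a vertex. This proves (R2).

**(Properties G1 and G2.)** By the margin just noted, every point within $2\eta$ of $e/2$ has $C\cup\{o\}$ as a top set. This gives (G1).

The unique site nearest to $-e/3$ is $o$. Among the rotations of $e$, the point $e$ itself is strictly farthest from $-e/3$, again by a margin that depends only on $q$. Hence $V\setminus C$ is a top set of $-e/3$, which gives (G2).

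**(Property G3.)** Consider the point
$$y=\tfrac12 g+\eta\,(-\eta,\,1+\eta^2).$$
It is equidistant from $o$ and $g$, lies within $2\eta$ of $e/2$, and satisfies $\delta(y,e)^2-\delta(y,o)^2=\eta^2>0$. For small $\lambda$, the disc centered at $y$ through $o$ and $g$ therefore contains no other site. By (2), $o\to_i g$.

Let $a_i\in B$ be the vertex that maximizes $\varphi_i$. The closed half-plane $\{z:\varphi_i(z)\ge\varphi_i(a_i)\}$ contains exactly two sites: $a_i$ on its boundary and $g$ in its interior. The disc through $g$ that is tangent to the boundary at $a_i$ lies in this half-plane. Hence $g$ and $a_i$ are neighbors, and $g\to_i a_i$.

From $a_i$, steps $\to_i$ lead along a chord to every other vertex. Every remaining site of $B$ is reached from an endpoint of its chord. This proves (G3).

**(Distortion.)** We may assume that the distortion is finite, so the mechanism is unanimous. By Theorem 2 and rotational symmetry, we may assume that some agent, by reporting some $p_i$, forces a facility into $C$ regardless of the other reports. Let this be her true position.

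We compare the outcome with the solution that puts all facilities at $o$. Agents not mentioned below are at $o$. We compute with $p_i$ replaced by $e/2$ and the forced facility replaced by $e$. This changes each distance used by a factor $1+O(\eta)$, uniformly in $k$ and $s$.

1. For $AoA$, the total cost is at least $ks-1+\frac12$, against $\frac12$.
2. For $MoM$, put another agent at $-e/2$. The cost is at least $\frac32$, against $\frac12$.
3. For $MoA$, put another whole group at $-e/(2s)$. The cost is at least $1+\frac1{2s}$, against $\frac1{2s}$.
4. For $AoM$, put another member of her group at $-e/2$. The sum of the group maxima is at least $k-1+\frac32$, against $\frac12$.

The ratios are $2ks-1$, $3$, $2s+1$ and $2k+1$. ∎

**Remark.** The theorem holds in every Euclidean space of dimension at least two, by restricting reports to a plane. Also, the values in Table 1 do not depend on co-located candidates. For fixed $k$ and $s$, replace each site by a sufficiently small cluster of $q$ distinct points. The finitely many top sets used above persist as unions of clusters. Any mechanism that beats the stated bound is unanimous on clusters, so the same proof applies.

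## 5. The number of sites

We next ask how many sites are needed, in a general metric, to rule out constant distortion. This section concerns centralized mechanisms and the average cost.

For a finite set $V$ and $\eta\in(0,1)$, define the *ranking space* $X(V,\eta)$ as follows. It consists of the sites $V$ and one point for each strict ranking of $V$. The distances from a ranking's point to the sites lie in $[1,1+\eta]$ and increase strictly along the ranking. All other nonzero distances equal $2$. This is a metric, because all nonzero distances lie in $[1,2]$. Any two sites are neighbors.

Every set $B$ of $r\ge2$ sites carries a ratchet of order $r$. Index $B$ by the integers modulo $r$, and let the ranking of $p_i$ begin $i,i+1,\dots,i-1$. Then (R1) holds, and $v\to_i v-1$ for every $v\ne i$. Two different indices together supply the whole directed cycle, which gives (R2).

**Theorem 4.** *Let $|V|\ge(q+1)(2q+1)$. Let $f$ map profiles of strict rankings of $V$ to nonempty sets of at most $q$ alternatives. Suppose that $f$ returns $\{v\}$ whenever everybody ranks $v$ first, and that no voter can improve her worst selected alternative by misreporting.*

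*Then, among any $q+1$ disjoint sets of $2q+1$ alternatives, there is one that a single voter can force the outcome to meet, whatever the others report. Moreover, in $X(V,\eta)$, every strategyproof mechanism for $q$ facilities has distortion at least $(2n-1)/(1+\eta)$.*

*Proof.* For each of the given sets $C$, take the ratchet above with $B=C$. Choose any $o\notin C$, and let every $p_i$ rank $o$ directly after $C$. Then (G1) holds. Property (G2) holds because all rankings are available, and (G3) holds because $o\to_i v$ for all $v\in C$.

Section 3 uses only unanimity, Lemma 1 and the bound $1\le|f|\le q$. It therefore applies to rankings, with "at $v$" read as a fixed ranking that has $v$ first. Theorem 2 gives the first assertion.

For the second, apply Theorem 2 in $X(V,\eta)$. Place the controlling agent at her point $p_i$ and everybody else at the hub. The total cost is at least $2(n-1)+1$, while the optimum is at most $1+\eta$. ∎

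Fewer sites suffice against a *nearest-site mechanism*, meaning one whose outcome depends only on each agent's nearest site.

**Theorem 5.** *Let $|V|=q+2$ and $n>q$. In $X(V,\eta)$, every strategyproof nearest-site mechanism for $q$ facilities has distortion at least $(2n/q-1)/(1+\eta)$.*

*Proof.* We may assume unanimity. An agent *supports* her nearest site. If a site $a$ is used, then its supporters keep it in use whatever the others report. To see this, suppose that a supporter of $b\ne a$ could remove $a$. By Lemma 1, she would also remove it by ranking $b$ first and $a$ last. That report does not change her nearest site, a contradiction.

Write $V=\{a_1,\dots,a_{q+2}\}$ and list the agents. For $j=1,2,\dots$, cut off the shortest initial segment of the remaining list that forces $a_j$ by supporting it. At most $q$ sites can be used, so this fails at some $j\le q+1$.

Let the last agent of every removed segment support $a_{q+2}$. Let the rest of each segment support that segment's site, and let the uncut agents support $a_j$. None of $a_1,\dots,a_j$ is forced by its supporters. By unanimity, neither is a site without supporters. So the outcome is $\{a_{q+2}\}$, and some $t\le q$ agents force $a_{q+2}$.

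Place these $t$ agents at the point of a ranking with $a_{q+2}$ first, and the others at $a_1$. The total cost is at least $2n-t$, and the optimum is at most $t(1+\eta)$. ∎

With one site fewer, constant distortion is possible. Suppose that there are $m$ sites, where $2\le m\le q+1$, each with at least $q$ copies.

**Quota Mechanism.** Fix integers $t_v\ge\lceil n/m\rceil$ with $\sum_v t_v=n+m-1$.

- Step 1. Each agent supports her nearest site, with ties broken in a fixed order. Open every site $v$ that has at least $t_v$ supporters.
- Step 2. Put one facility at each open site, and any remaining facilities at the first open site.

The quotas exist because $m\lceil n/m\rceil\le n+m-1$. Some site opens, because $\sum_v(t_v-1)<n$. At most $m-1\le q$ sites open, because $\sum_v t_v>n$.

**Theorem 6.** *Under these assumptions, the Quota Mechanism is strategyproof and has distortion at most $2m-1$ in every metric space. No strategyproof mechanism has a smaller guarantee over all metrics with $m$ sites and all $n$.*

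*Proof.* An agent cannot close a site that she does not support. If the site she supports is a farthest open site, her cost is already the least possible. So the mechanism is strategyproof.

Some optimal solution puts all facilities at one site $o$. If only $o$ opens, we are done. Otherwise, let $\Delta_1\ge\Delta_2$ be the two largest distances from $o$ to other open sites, with $\Delta_2=0$ if there is only one such site. A supporter of $v$ is at distance at least $\delta(v,o)/2$ from $o$. The optimal total cost therefore satisfies
$$\mathrm{OPT}\ge\frac nm\cdot\frac{\Delta_1+\Delta_2}2 .$$

Every agent pays at most $\Delta_1$ more than in the optimum. The supporters of the site at distance $\Delta_1$ weakly prefer it to $o$, so they pay at most $\Delta_2$ more. The total excess is at most
$$\Big(n-\frac nm\Big)\Delta_1+\frac nm\Delta_2\le\frac{(m-1)n}{m}(\Delta_1+\Delta_2)\le2(m-1)\,\mathrm{OPT}.$$

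For the lower bound, take $n=m$ and a unanimous mechanism in $X(V,\eta)$. Apply Lemma 3 to the ratchet with $B=V$ and singleton blocks. It gives a profile with one agent at some $p_i$, all others at a site $v$, and an outcome other than $\{v\}$. The ratio is at least $(2m-1)/(1+\eta)$, and we let $\eta\to0$. ∎

## 6. Geodesic spaces other than trees

For distributed mechanisms, Euclidean geometry is not needed. A metric space is *geodesic* if any two points are joined by an isometric copy of an interval. Such a space is a *tree* if any two points are joined by a unique simple arc. The next theorem covers, for example, every connected network with a cycle and every normed space of dimension at least two.

**Theorem 7.** *Let $X$ be a geodesic space that is not a tree. Every strategyproof distributed mechanism for $q$ facilities has $AoA$ and $AoM$ distortion at least $k/q-1$, taken over all finite candidate multisets in $X$ and all instances with at most $k$ single-agent groups.*

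*Proof.* On these instances both objectives are the average cost. Assume that $k>q$ and that the distortion is finite. With one group, the output equals its representatives. By unanimity and Lemma 1, an agent whose unique nearest site is $v$ is therefore represented by the $q$ copies of $v$. For profiles with unique nearest sites, this gives:

- **(D1)** The outcome depends only on the agents' nearest sites.
- **(D2)** Every site used is nearest to some agent.

Since $X$ is not a tree, it contains a geodesic $\sigma$ and a different simple arc with the same endpoints. That arc is closed and does not contain $\sigma$, so it misses a nondegenerate subsegment of $\sigma$.

**Case 1: infinitely many points of $\sigma$ lie in the closure of $X\setminus\sigma$.** Take $k$ of them, $z_1,\dots,z_k$ in order, and let $\gamma$ be their smallest gap. Choose $p_i\notin\sigma$ with $\delta(p_i,z_i)<\gamma/10$. For $i<k$, let $w_i\in\sigma$ be at distance $\gamma/2$ from $z_i$ toward $z_{i+1}$.

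Let $K\subset\sigma$ be a finite set that contains all $w_i$ and whose consecutive gaps are smaller than $\min_i\delta(p_i,\sigma)$. The sites are $K\cup\{p_1,\dots,p_k\}$. We use the notion of yielding from Section 3, with singleton blocks.

Suppose that the distortion is below $k-1$. Each $\{i\}$ then yields to each $v\in K$. Otherwise (D2) would put a facility at $p_i$, for a ratio of at least $k-1$. We show by induction that every nonempty $Q$ yields to all of $K$.

Let $i=\min Q$ and $j=\max Q$, with $i<j$. By the induction hypothesis and Lemma 1, every site used at $\mathbf x(Q,w_i)$ is at least as close as $w_i$ to both $p_i$ and $p_j$. However,
$$\delta(p_i,w_i)<0.6\gamma<\delta(p_i,p_l)\quad\text{for }l\ne i,$$
$$\delta(p_j,w_i)<\delta(z_i,z_j)-0.4\gamma<\delta(p_j,p_i).$$
So none of $p_1,\dots,p_k$ is used, and $Q$ yields to $w_i$ by (D2).

Now suppose that $Q$ yields to $w\in K$, and let $v$ be next to $w$ in $K$. When the outsiders move to $v$, Lemma 1 keeps every used site within $\delta(v,w)$ of $v$. This again excludes $p_1,\dots,p_k$, so $Q$ yields to $v$. The induction is complete, and its conclusion for $Q=[k]$ contradicts (D2).

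**Case 2: only finitely many points of $\sigma$ lie in that closure.** Within the subsegment missed by the second arc, choose a segment $[u,v]$ that avoids these points. Rescale so that it is identified with $[-1,1]$.

The segment $(u,v)$ is open in $X$, so a path can enter it only through $u$ or $v$. Hence, for $p\notin(u,v)$ and $t\in(-1,1)$,
$$\delta(p,t)=\min\{\delta(p,u)+1+t,\ \delta(p,v)+1-t\}.$$
The right side has its unique maximum at $t=h(p)$, where $h(p)=(\delta(p,v)-\delta(p,u))/2$.

The second arc and the rest of $\sigma$ provide a path from $u$ to $v$ that avoids $(u,v)$. Along this path, $h$ varies continuously from $1$ to $-1$. Choose points on it where $h$ equals $\frac12,\frac13,\dots$, and pass to a subsequence converging to a point $z$ of the path. Let $L=\delta(z,0)\ge1$.

For any small $\eta>0$, we obtain points $p_1,\dots,p_k$ within $\eta$ of $z$ such that the points $t_j=h(p_j)$ are distinct and lie in $(0,\eta)$. Use the sites $z,t_1,\dots,t_k$. The unique nearest site of $p_j$ is $z$, and its unique farthest site is $t_j$.

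Start with agent $i$ at $t_i$ for every $i$, and let $F$ be the outcome. Move the at most $q$ agents located in $F$ to $z$, one at a time. No move brings a site $t_j$ into use. If it did, then by (D1) the mover would get the same outcome at $p_j$, and at that position she would gain by making her previous report.

At the end, every used site $t_j$ therefore belongs to $F$. These sites are now unoccupied, so (D2) makes the outcome $\{z\}$. Its total cost is at least $(k-q)(L-\eta)$, whereas placing all facilities at $t_1$ costs at most $q(L+\eta)+k\eta$. Letting $\eta\to0$ gives the ratio $k/q-1$. ∎

## 7. Conclusions and Future Work

The max-variant cost allows deterministic mechanisms to avoid dictatorship when there are at most $q+1$ sites of full capacity. On arbitrary candidate sets this advantage disappears already in the Euclidean plane, where a dictator is optimal for all four objectives and every number of facilities.

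Two questions remain open. First, we have not determined the exact number of sites at which constant centralized distortion becomes impossible. It lies between $q+2$ and $(q+1)(2q+1)$, and equals $q+2$ for nearest-site mechanisms. Second, Theorem 7 relies on the distributed structure. We do not know whether a centralized mechanism with a fixed number $q\ge2$ of facilities can achieve constant distortion on a cycle.

## References

1. E. Anshelevich, A. Filos-Ratsikas, A. A. Voudouris. The distortion of distributed metric social choice. *Artificial Intelligence*, 2022.
2. J.-P. Benoît. Strategic manipulation in voting games when lotteries and ties are permitted. *J. Economic Theory*, 2002.
3. A. Deligkas, P. Kanellopoulos, A. A. Voudouris. Distributed agent-constrained truthful facility location. arXiv:2601.15258.
4. L. E. Dubins, E. H. Spanier. How to cut a cake fairly. *American Mathematical Monthly*, 1961.
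5. J. Duggan, T. Schwartz. Strategic manipulability without resoluteness or shared beliefs: Gibbard–Satterthwaite generalized. *Social Choice and Welfare*, 2000.
6. M. Feldman, A. Fiat, I. Golomb. On voting and facility location. *EC*, 2016.
7. A. Filos-Ratsikas, P. Kanellopoulos, A. A. Voudouris, R. Zhang. Settling the distortion of distributed facility location. arXiv:2301.01604.
8. A. Filos-Ratsikas, A. A. Voudouris. Approximate mechanism design for distributed facility location. *SAGT*, 2021.
9. K. R. Gabriel, R. R. Sokal. A new statistical approach to geographic variation analysis. *Systematic Zoology*, 1969.
10. P. Gärdenfors. Manipulation of social choice functions. *J. Economic Theory*, 1976.
11. A. Gibbard. Manipulation of voting schemes: a general result. *Econometrica*, 1973.
12. S. Goel, W. Hann-Caruthers. Optimality of the coordinate-wise median mechanism for strategyproof facility location in two dimensions. *Social Choice and Welfare*, 2023.
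13. Y. Gruszecki, E. Anshelevich. Strategyproof facility location and committee selection with mixed max and sum agent types. arXiv:2606.26074.
14. P. Kanellopoulos, A. A. Voudouris. Truthful two-facility location with candidate locations in metric spaces. arXiv:2610.18006.
15. P. Lu, X. Sun, Y. Wang, Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. *EC*, 2010.
16. M. Lotfi, A. A. Voudouris. On truthful constrained heterogeneous facility location with max-variant cost. *Operations Research Letters*, 2024.
17. R. D. McKelvey. Intransitivities in multidimensional voting models and some implications for agenda control. *J. Economic Theory*, 1976.
18. A. D. Procaccia, M. Tennenholtz. Approximate mechanism design without money. *ACM Trans. Economics and Computation*, 2013.
19. J. Ruppert. A Delaunay refinement algorithm for quality 2-dimensional mesh generation. *J. Algorithms*, 1995.
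20. M. A. Satterthwaite. Strategy-proofness and Arrow's conditions. *J. Economic Theory*, 1975.
21. J. Schummer, R. V. Vohra. Strategy-proof location on a network. *J. Economic Theory*, 2002.
22. A. D. Taylor. *Social Choice and the Mathematics of Manipulation*. Cambridge University Press, 2005.
23. X. Xu, W. Liu, Q. Fang, A. A. Voudouris. Constrained distributed heterogeneous two-facility location problems with max-variant cost. arXiv:2607.02314.
24. Q. Zhao, W. Liu, Q. Nong, Q. Fang. Constrained heterogeneous facility location games with max-variant cost. *J. Combinatorial Optimization*, 2023.
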